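\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Learning Restricted Boltzmann Machines Out of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferromagnetic Restricted Boltzmann Machines (RBMs) can be learned in nearly quadratic time from equilibrium samples. Gibbs sampling, however, may only reach a metastable state. For fully observed Ising models this is known to be harmless. We show that with latent variables it removes the entire advantage of ferromagnetism. For every latent degree $d\ge3$, the statistical query complexity of learning a ferromagnetic RBM from metastable samples is $n^{d\pm o(1)}$, against $O(n^2)$ in equilibrium. The hard states live for superpolynomial time, and their density is within a constant factor of the equilibrium density.

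We then show that nearly quadratic time is restored when samples come in pairs. The pair may be two nearby snapshots of a metastable run. It may also be two equilibrium samples under unknown external fields that an adversary changes from pair to pair.
\end{abstract}

\section{Introduction}
A Restricted Boltzmann Machine (RBM) is a distribution
\[
\mu(x,y)\propto\exp(x^TJy+h^Tx+g^Ty)
\]
on $n$ observed spins $x$ and a layer of latent spins $y$. Structure learning asks which observed nodes share a latent neighbor, given samples of $x$ only. When latent nodes have degree $d$, generic algorithms take time $\widetilde O(n^d)$ \cite{HKM,KM}, and the problem contains sparse parity with noise \cite{BKM}. Ferromagnetism is the best known way around this barrier. Bresler, Koehler and Moitra \cite{BKM} learn ferromagnetic RBMs with consistent fields in time $\widetilde O(n^2)$, and Goel \cite{Goel} does so for arbitrary fields.

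Both algorithms require independent samples from $\mu$ itself, and it is unclear what would produce them. With arbitrary fields the partition function is \#BIS-hard to approximate \cite{GJ}, and the fastest published algorithm for \#BIS takes time $\exp(\widetilde O(n^{1/3}))$ \cite{LY}. Even without fields, the Gibbs sampler can stay in one phase for exponential time. What it does reach quickly, from any start, is a \emph{metastable} state: a distribution that nearly satisfies detailed balance, but may weight the phases wrongly.

A recent line of work shows that metastable samples can replace equilibrium samples when learning classical and quantum spin systems \cite{JLMV,Berg,WYC}. We ask whether the same is true for ferromagnets with latent variables.

\paragraph{Our Results.}
The answer is no. A ferromagnet can have a metastable state in which some of its interactions leave no low-order trace.

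\begin{lemma}[Informal version of Lemma \ref{lem:hide}]
Take many independent ferromagnetic blocks. One can join a few of them by ferromagnetic latent nodes of degree $d$ so that, in some metastable state, any $d-1$ blocks have exactly the law they had in equilibrium before they were joined.
\end{lemma}

The joining nodes can have almost any prescribed weights and bias. For even $d$, all external fields can be zero. The lemma leads to the exact exponent of the learning problem.

\begin{theorem}[Informal version of Theorems \ref{thm:single} and \ref{thm:hard}]
Fix $d\ge3$. Locally consistent RBMs of latent degree $d$ can be learned from $O(\log n)$ metastable samples in time $\widetilde O(n^d)$, or from $O(n^d)$ statistical queries of constant tolerance. Any statistical query algorithm of tolerance $n^{-o(1)}$ needs $n^{d-o(1)}$ queries.
\end{theorem}

To our knowledge this is the first separation between the computational cost of learning from equilibrium samples and from metastable samples. A second look at the same system removes the difficulty.

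\begin{theorem}[Informal version of Theorems \ref{thm:lag} and \ref{thm:fields}]
Locally consistent RBMs can be learned in time $\widetilde O(n^2)$ from $O(\log n)$ pairs of samples, in either of two settings:
\begin{enumerate}
\item each pair consists of two snapshots of a metastable run, a few sweeps apart;
\item each pair consists of two equilibrium samples, under external fields chosen adversarially for that pair.
\end{enumerate}
\end{theorem}

The second setting contains the one of \cite{Goel}, where the fields never change. It allows any number of unobserved confounders of bounded total strength at each node, provided the two samples share them.

\paragraph{Our Techniques.}
In equilibrium, thermal fluctuations of two neighbors are positively correlated. We cancel this correlation exactly by reweighting phases. Each block stores one bit in its phase. We couple the blocks through a ferromagnetic energy whose local maxima include the words of a $(d-1)$-wise uniform code. When the stored word is a codeword with a few errors, the coupling makes flips at the error positions far more likely than usual. Rare stored words of this kind let us tune every low-order statistic separately.

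For pairs we use the difference variables $X-X'$ of Percus \cite{Percus}. They are a proof device in \cite{Goel}, and here they are observable. The entropy argument that stops the greedy algorithm of \cite{Goel} does not carry over to varying fields. We replace it by a positive-definiteness inequality that is linear in the law of the pair.

\paragraph{Related Work.}
Further algorithms for RBMs in equilibrium appear in \cite{GKK,BB}, and conditions for rapid mixing appear in \cite{FGY}. Jayakumar, Lokhov, Misra and Vuffray \cite{JLMV} observed that metastable states have nearly correct single-site conditionals. Theorem \ref{thm:single} combines their observation with the greedy method of \cite{Bresler,HKM}. Lemma \ref{lem:burn} is the entropy dissipation argument used in \cite{LMRRW}. Gaitonde, Moitra and Mossel \cite{GMM} bypass the parity barrier by observing the individual updates of Glauber dynamics, whereas we see one or two snapshots. Tan, Ning, Witten and Liu \cite{TNWL} use replicates to remove confounders from pairwise models.

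Hiding a planted structure behind uniform low-order marginals is a familiar route to hardness \cite{KZ,FPV}, and statistical query lower bounds for graphical models go back to \cite{BGS}. The work here lies in doing this inside a ferromagnet while keeping detailed balance.

\section{Preliminaries}
We use the class of models introduced in \cite{Goel}.

\begin{definition}
An RBM is $(\alpha,\lambda)$-locally consistent if each column of $J$ has a single sign, each nonzero entry satisfies $|J_{ij}|\ge\alpha$, and $|h_i|+\sum_j|J_{ij}|\le\lambda$ and $|g_j|+\sum_i|J_{ij}|\le\lambda$ for all $i,j$.
\end{definition}

After negating latent spins we may take $J\ge0$. We also take $\lambda\ge1$. Let $N_2(u)$ be the set of observed $v\ne u$ that share a latent neighbor with $u$. To \emph{learn} the RBM is to output all these sets. The latent degree, which is the largest degree of a latent node, is at most $\lambda/\alpha$. With $\rho(a)=\log(e^a+e^{-a})$, the observed marginal is
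\[
\mu(x)\propto\exp\Big(h^Tx+\sum_j\rho\big(g_j+\textstyle\sum_iJ_{ij}x_i\big)\Big).
\]
We write $\chi_A(x)=\prod_{i\in A}x_i$, and $x^U$ for $x$ with the coordinates in $U$ negated. Put $\tau=\alpha^2e^{-12\lambda}$.

\begin{lemma}[\cite{Goel}]\label{lem:goel}
In an $(\alpha,\lambda)$-locally consistent RBM, let $u\ne v$ be observed nodes outside a set $S$ of observed nodes. For every $x_S$, the covariance $\cov(X_u,X_v\mid X_S=x_S)$ is nonnegative. It is at least $\tau$ if $v\in N_2(u)$.
\end{lemma}

A \emph{sweep} of the Gibbs sampler takes $X$, draws $Y\sim\mu(\cdot\mid X)$, and then draws $X'\sim\mu(\cdot\mid Y)$.

\begin{definition}
A distribution $\nu$ on $\{\pm1\}^n$ is $\eta$-metastable for $\mu$ if, in a sweep from $X\sim\nu$, the pairs $(X,Y)$ and $(X',Y)$ are within $\eta$ in total variation. Equivalently, with $\Phi=\nu/\mu$ and $\bar\Phi(Y)=\E_\mu[\Phi(X)\mid Y]$,
\begin{equation}\label{eq:meta}
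\E_\mu|\Phi(X)-\bar\Phi(Y)|\le2\eta .
\end{equation}
\end{definition}

Such a distribution moves by at most $T\eta$ in $T$ sweeps. Reaching one requires no assumption on mixing.

\begin{lemma}\label{lem:burn}
Start the Gibbs sampler from any distribution, and stop it after a uniformly random number of sweeps in $\{0,\dots,T-1\}$. If $T\ge2\lambda n/\eta^2$, the law of the output is $\eta$-metastable.
\end{lemma}

The proof is in the appendix. A \emph{statistical query} of tolerance $\epsilon$ \cite{Kearns} is a function $q:\{\pm1\}^n\to[-1,1]$. It is answered by an arbitrary number within $\epsilon$ of $\E_\nu q$.

\section{Hiding Interactions in a Metastable State}
Fix $d\ge3$ and put $k=d-1$. Fix one type of latent node, with positive weights $J_1,\dots,J_d$ and bias $g$. Its potential and top Fourier coefficient are
\[
\psi(x)=\rho(J_1x_1+\dots+J_dx_d+g),\qquad\kappa=2^{-d}\sum_x\psi(x)\chi_{[d]}(x).
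\]

\begin{lemma}\label{lem:hide}
Suppose $\kappa\ne0$. There are constants $\alpha,\lambda,K,C,m_0$, depending only on $\psi$, with the following property. Let $m\ge m_0$ and $N\ge K$, and split $Nm$ observed nodes into $N$ blocks of size $m$. There is an RBM $\mu_0$, and for each $K$-set $I\subseteq[N]$ an RBM $\mu_I$ and a distribution $\nu_I$, such that:
\begin{enumerate}
\item All these RBMs are $(\alpha,\lambda)$-locally consistent, with latent degree at most $d$. The blocks are independent under $\mu_0$. In $\mu_I$, the blocks that share a latent node with another block are exactly those in $I$.
\item $\nu_I$ is $Ce^{-m}$-metastable for $\mu_I$, and $1/C\le\nu_I/\mu_I\le C$.
\item $\nu_I/\mu_0$ is at most $C$ and depends only on the blocks in $I$. Any $k$ blocks have the same joint law under $\nu_I$ as under $\mu_0$.
\end{enumerate}
\end{lemma}

\paragraph{Remark.}
The hypothesis holds for all but a discrete set of biases. Indeed, $\kappa$ is analytic in $g$, and $\kappa\sim e^{-2g}\prod_i(-\sinh2J_i)$ as $g\to\infty$. For even $d$ it also holds with $g=0$ and small weights, because $\rho^{(d)}(0)\ne0$. In that case the construction uses no external fields.

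\medskip
The proof has three ingredients: an energy with many local maxima, a reweighting, and a block that stores a bit.

\paragraph{An Energy with Many Local Maxima.}
Let $\widetilde\psi$ be $\psi$ minus its constant and linear parts. A \emph{$\psi$-sum} is a function $\sum_e\widetilde\psi(x_e)$, where $e$ ranges over a multiset of ordered $d$-tuples of distinct coordinates. Up to a constant, it is the observed energy of a ferromagnetic RBM: use one latent node per tuple, and cancel the linear parts with external fields. A distribution on a cube is \emph{$k$-wise uniform} if $\E\chi_A=0$ whenever $1\le|A|\le k$.

We start with a code whose words are stable under single flips. The proof, by a random construction, is in the appendix.

\begin{lemma}\label{lem:code}
There are a finite nonempty set $G$, vectors $(v_i)_{i\in G}$ in some $\F_2^r$, a point $s\in\{\pm1\}^G$, and $\psi$-sums $f^+,f^-$ on $\{\pm1\}^G$ with the following properties. Any $k$ or fewer of the $v_i$ are linearly independent. With
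\[
\cC=\big\{((-1)^{\langle\xi,v_i\rangle})_{i\in G}:\xi\in\F_2^r\big\},
\]
we have $f^\sigma(x^{\{i\}})<f^\sigma(x)$ for each sign $\sigma$, each $x\in\sigma s\,\cC$ and each $i\in G$. Here products of vectors are coordinatewise.
\end{lemma}

A tensor power gives stability under several flips. It also gives enough local maxima to separate low-degree polynomials.

\begin{lemma}\label{lem:max}
There are $K$, a $\psi$-sum $f$ on $\{\pm1\}^K$, and a set $\cM\subseteq\{\pm1\}^K$ such that:
\begin{enumerate}
\item[(a)] $f(c^U)<f(c)$ for all $c\in\cM$ and $1\le|U|\le2k$;
\item[(b)] some $k$-wise uniform distribution $\pi$ has support exactly $\cM$;
\item[(c)] the functions $\chi_A$ with $|A|\le k$ are linearly independent on $\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the coordinates by $G^t$, for a large $t$. A \emph{line in direction $j$} is a subset of $G^t$ on which only the $j$th entry varies, over all of $G$. Put $\widehat s_a=\prod_js_{a_j}$. On each line, $\widehat s$ equals $\sigma s$ for some sign $\sigma$. Place a copy of $f^\sigma$ on that line, and let $f$ be the sum over all lines.

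For $\Lambda\subseteq[t]$, let $\cC_\Lambda$ be the group of arrays whose restriction to every line in a direction outside $\Lambda$ belongs to $\cC$. Define
\[
\cM=\bigcup_{|\Lambda|\le k^2}\widehat s\,\cC_\Lambda .
\]

\emph{Proof of (a).} Let $\gamma>0$ be the smallest gap in Lemma \ref{lem:code}, and let $B$ bound $\max f^\sigma-\min f^\sigma$ for both signs. Fix $c\in\widehat s\,\cC_\Lambda$ and $U$. Call a line meeting $U$ exceptional if its direction is in $\Lambda$ or if it meets $U$ more than once. Two points lie on at most one line, so there are at most $2k^3+2k^2\le4k^3$ exceptional lines. Every other line meeting $U$ loses at least $\gamma$ when $U$ is flipped. Hence
\[
f(c)-f(c^U)\ge(t-4k^3)\gamma-4k^3B,
\]
which is positive for large $t$.

\emph{Proof of (b).} Let $1\le|A|\le k$ and $a\in A$. For each $j$, linear independence gives $\xi_j$ with $\langle\xi_j,v_{a_j}\rangle=1$ and $\langle\xi_j,v_{b_j}\rangle=0$ for every $b\in A$ with $b_j\ne a_j$. The array
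\[
z_b=(-1)^{\prod_j\langle\xi_j,v_{b_j}\rangle}
\]
lies in every $\cC_\Lambda$ and has $\chi_A(z)=-1$. So $\chi_A$ averages to zero on each coset $\widehat s\,\cC_\Lambda$. Let $\pi$ be the average of the uniform distributions on these cosets.

\emph{Proof of (c).} Let $P$ be a nonzero multilinear polynomial of degree at most $k$, and let $\chi_A$ be one of its monomials of largest degree. Choose $\Lambda$ with $|\Lambda|\le k^2$ so that the points of $A$ lie in different fibers of the projection $G^t\to G^\Lambda$. Under the uniform distribution on $\widehat s\,\cC_\Lambda$ the fibers are independent. Each is $2$-wise uniform, by the proof of (b).

Let $A'\ne A$ and $|A'|\le|A|$. If $A'$ misses a fiber that $A$ meets, that fiber contains exactly one point of $A\triangle A'$. Otherwise $A'$ has exactly one point in each fiber that $A$ meets, and some fiber contains exactly two points of $A\triangle A'$. In both cases $\E\chi_A\chi_{A'}=0$. Thus $\E P\chi_A$ is the coefficient of $\chi_A$ in $P$, and $P$ does not vanish on $\cM$.
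\end{proof}

\paragraph{Exact Cancellation.}
Think of $\ell$ below as the stored word and of $w$ as a noisy reading of it. The interaction acts on $w$, while the reweighting may depend only on $\ell$.

\begin{lemma}\label{lem:cancel}
There are a positive integer $\beta$ and constants $p_0,C_0>0$ such that the following holds for all $0<p\le p_0$. Let $\ell$ be uniform on $\{\pm1\}^K$. Let $F$ contain each coordinate independently with probability $p$, and put $w=\ell^F$. There is $\varphi:\{\pm1\}^K\to[1/C_0,C_0]$ such that
\[
\E\big[\varphi(\ell)e^{\beta f(w)}\,\big|\,\ell_T,w_T\big]=1\qquad\text{whenever }|T|\le k .
\]
\end{lemma}

\begin{proof}
The functions $\chi_A(\ell)\one[S\subseteq F]$ with $A,S\subseteq T$ span all functions of $(\ell_T,w_T)$. It therefore suffices to arrange that
\begin{equation}\label{eq:system}
\E\big[\varphi(\ell)e^{\beta f(\ell^F)}\chi_A(\ell)\,\big|\,S\subseteq F\big]=\one[A=\emptyset]\qquad\text{whenever }|A\cup S|\le k .
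\end{equation}
We look for a solution of the form
\[
\varphi(\ell)=\delta+2^K\sum_{c\in\cM}\sum_{|R|\le k}a_{c,R}\,e^{-\beta f(c)}\,\one[\ell=c^R].
\]
Then \eqref{eq:system} is a linear system $\mathbf M_{\beta,p}\,a=b-\delta z$. Here $b_{A,S}=\one[A=\emptyset]$, the vector $z$ satisfies $\|z\|_\infty\le e^{\beta\max f}$, and
\[
\mathbf M_{\beta,p}\big((A,S),(c,R)\big)=\chi_A(c^R)\,\E\big[e^{\beta(f(c^{R\triangle F})-f(c))}\,\big|\,S\subseteq F\big].
\]
As $p\to0$, the last expectation tends to $e^{\beta(f(c^{R\triangle S})-f(c))}$. By Lemma \ref{lem:max}(a), this tends to $\one[R=S]$ as $\beta\to\infty$. The limiting matrix acts by
\[
(\mathbf Ma)_{A,S}=(-1)^{|A\cap S|}\sum_{c\in\cM}a_{c,S}\,\chi_A(c).
\]
It has full row rank by (c). By (b), the vector $a^0_{c,R}=\pi(c)\in(0,1]$ solves $\mathbf Ma^0=b$.

For $(\mathbf M',b')$ near $(\mathbf M,b)$, the vector
\[
a^0+\mathbf M'^T(\mathbf M'\mathbf M'^T)^{-1}(b'-\mathbf M'a^0)
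\]
solves $\mathbf M'a=b'$. By continuity, all its entries lie in $(0,2)$. Choose $\beta$ large, and then $p_0$ and $\delta>0$ small, so that our system is this close for all $p\le p_0$. The resulting $\varphi$ is at least $\delta$ and is bounded independently of $p$.
\end{proof}

\paragraph{A Block That Stores a Bit.}
Call the first observed spin of a block its \emph{contact} $w$. Call the majority of its observed spins its \emph{label} $\ell$, with ties broken by $w$. The next lemma is a standard Peierls estimate, proved in the appendix.

\begin{lemma}\label{lem:block}
For every $p_0>0$ there are $b,m_0$ such that the following holds for all $m\ge m_0$. There is a zero-field ferromagnetic RBM with $m$ observed and $m$ latent nodes, degrees at most $3$, and weights in $[b,3b]$, in which:
\begin{itemize}
\item $\ell$ is uniform and independent of the event $w\ne\ell$, whose probability lies in $(0,p_0]$;
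\item $\ell$ equals the majority of the latent spins with probability at least $1-e^{-m}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Take $f,K,\beta,p_0$ from Lemmas \ref{lem:max} and \ref{lem:cancel}. Let $\mu_0$ consist of $N$ independent copies of the block of Lemma \ref{lem:block}. Take $\varphi$ from Lemma \ref{lem:cancel} with $p=\Pr[w\ne\ell]$. Write $w_I,\ell_I$ for the contacts and labels of the blocks in $I$, in increasing order. Define
\[
\mu_I(x)=\frac1Z\,\mu_0(x)e^{\beta f(w_I)},\qquad\nu_I(x)=\mu_0(x)\,\varphi(\ell_I)\,e^{\beta f(w_I)} .
\]
The normalizer $Z$ lies between $e^{\beta\min f}$ and $e^{\beta\max f}$.

Since $\beta f$ is a fixed $\psi$-sum, $\mu_I$ arises from $\mu_0$ by adding a bounded number of latent nodes of type $\psi$ and bounded fields. By Lemma \ref{lem:max}(a), every contact in $I$ touches a new latent node. This proves item 1.

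The density $\nu_I/\mu_0$ sees each block only through its label and contact. By Lemma \ref{lem:cancel} and independence, its conditional expectation given any $k$ blocks is $1$. So $\nu_I$ is a probability distribution and item 3 holds.

Finally, $\Phi=\nu_I/\mu_I=Z\varphi(\ell_I)$ is bounded above and below by positive constants. Let $\Phi'(Y)$ be the same expression with each label replaced by the latent majority of its block. The law of the observed and latent block spins under $\mu_I$ has bounded density with respect to their law under $\mu_0$. Hence $\Phi(X)\ne\Phi'(Y)$ with probability $O(e^{-m})$, and
\[
\E_{\mu_I}|\Phi(X)-\bar\Phi(Y)|\le2\,\E_{\mu_I}|\Phi(X)-\Phi'(Y)|=O(e^{-m}).
\]
This proves item 2.
\end{proof}

\paragraph{Remark.}
Under $\nu_I$ any two blocks are independent. The greedy covariance algorithm of \cite{Goel} therefore never leaves the block in which it starts, even with infinitely many samples.

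\section{Algorithms}
Throughout this section the RBM is $(\alpha,\lambda)$-locally consistent with latent degree at most $d$. Constants in $O(\cdot)$ depend on $\alpha,\lambda,d$, and $\zeta\le1/2$ is the failure probability. Each algorithm uses only marginals on boundedly many nodes, to constant accuracy. By Hoeffding's inequality and a union bound, $O(\log(n/\zeta))$ independent samples or pairs estimate all of these simultaneously. We assume from now on that they do.

\paragraph{Single Snapshots.}
Fix $u$. For $S\not\ni u$, put
\[
r_S=\E_\nu[X_u\mid X_S],\qquad\Gamma(S)=\E_\nu r_S^2 .
\]
For $S\subseteq S'$ we have $\Gamma(S')-\Gamma(S)=\E_\nu(r_{S'}-r_S)^2$. Also, $\Gamma(S)$ is the maximum of $\E_\nu[2X_uq-q^2]$ over functions $q(X_S)\in[-1,1]$. So it is $4$-Lipschitz in the law of $(X_u,X_S)$, in total variation. Put
\[
\sigma=\alpha^4e^{-10\lambda},\qquad B=2^d\lambda,\qquad\theta=\frac{\sigma^2}{16B^2},\qquad\eta_0=\frac{\theta e^{-2\lambda}}8,
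\]
and let $\widehat\Gamma$ estimate $\Gamma$ within $\theta/2$.

\begin{algorithm}[h]
\caption{\textsc{Search}$(u,W)$: find $N_2(u)$ inside a candidate set $W$}
\begin{algorithmic}[1]
\STATE $S:=\emptyset$
\WHILE{some $A\subseteq W$ with $|A|\le d-1$ has $\widehat\Gamma(S\cup A)-\widehat\Gamma(S)>2\theta$}
\STATE $S:=S\cup A$
\ENDWHILE
\STATE Return $\{v\in S:\widehat\Gamma(S)-\widehat\Gamma(S\setminus\{v\})>2\theta\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
Let $\nu$ be $\eta_0$-metastable and $N_2(u)\subseteq W\subseteq[n]\setminus\{u\}$. Then \textsc{Search}$(u,W)$ returns $N_2(u)$ after $O(|W|^{d-1})$ evaluations of $\widehat\Gamma$ on sets of bounded size. In particular, the RBM can be learned from $O(\log(n/\zeta))$ samples of $\nu$ in time $O(n^d\log(n/\zeta))$, or from $O(n^d)$ statistical queries of constant tolerance.
\end{theorem}

\begin{proof}
\emph{Conditionals are nearly correct.} Flipping one observed spin $v$ changes $\mu(x,y)$ by a factor of at most $e^{2\lambda}$. So \eqref{eq:meta} and the triangle inequality give
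\[
\E_\mu|\Phi(X)-\Phi(X^{\{v\}})|\le4e^{2\lambda}\eta_0=\theta/2 .
\]
Resampling $X_v$ from $\mu(\cdot\mid X_{-v})$ replaces the density $\Phi$ by $\E_\mu[\Phi\mid X_{-v}]$. It therefore moves $\nu$ by at most $\theta/4$ in total variation.

We have $\E_\mu[X_u\mid X_{-u}]=\tanh H$, where
\[
H=h_u+\frac12\sum_j\big(\rho(a_j+J_{uj})-\rho(a_j-J_{uj})\big),\qquad a_j=g_j+\sum_{i\ne u}J_{ij}X_i .
\]
Hence, for every function $q$ of $X_{-u}$,
\begin{equation}\label{eq:orth}
|\E_\nu[(X_u-\tanh H)q]|\le\tfrac\theta2\|q\|_\infty .
\end{equation}
The $j$th term of $H$ is bounded by $J_{uj}$ and depends on at most $d-1$ spins, all in $N_2(u)$. So $|H|\le\lambda$, and $H$ is a polynomial of degree at most $d-1$ whose coefficients have absolute sum at most $B$.

On $[-\lambda,\lambda]$ we have $\rho''=\tanh'\ge e^{-2\lambda}$. For $v\in N_2(u)$, raising $X_v$ thus raises $H$ by at least $2\alpha^2e^{-2\lambda}$, and $\tanh H$ by at least $2\alpha^2e^{-4\lambda}$. The conditional variance of $X_v$ under $\mu$ is at least $e^{-2\lambda}$. Resampling $X_v$ now shows that
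\begin{equation}\label{eq:far}
\E_\nu(\tanh H-q)^2\ge\sigma-\theta\quad\text{for every }q\in[-1,1]\text{ not depending on }X_v .
\end{equation}

\emph{The loop finds all neighbors.} Suppose $N_2(u)\not\subseteq S$, and let $\bar H=\E_\nu[H\mid X_S]$. Since $\tanh$ is increasing and $1$-Lipschitz, \eqref{eq:orth} and \eqref{eq:far} give
\begin{align*}
\E_\nu[(X_u-r_S)H]=\E_\nu[X_u(H-\bar H)]
&\ge\E_\nu[(\tanh H-\tanh\bar H)(H-\bar H)]-\lambda\theta\\
&\ge\sigma-(1+\lambda)\theta\ \ge\ \sigma/2 .
\end{align*}
So some monomial $\chi_A$ of $H$ satisfies $|\E_\nu[(r_{S\cup A}-r_S)\chi_A]|\ge\sigma/(2B)$. By Cauchy--Schwarz, $\Gamma(S\cup A)-\Gamma(S)\ge4\theta$, and the loop continues. Each iteration raises $\Gamma\in[0,1]$ by more than $\theta$, so there are at most $1/\theta$ iterations.

\emph{The last line removes the rest.} Now $S\supseteq N_2(u)$. Taking $q=r_S-\tanh H$ in \eqref{eq:orth} gives $\E_\nu(r_S-\tanh H)^2\le\theta$. If $v\notin N_2(u)$, then $\tanh H$ is a function of $X_{S\setminus\{v\}}$, so $\Gamma(S)-\Gamma(S\setminus\{v\})\le\theta$. If $v\in N_2(u)$, then by \eqref{eq:far} this difference is at least $(\sqrt{\sigma-\theta}-\sqrt\theta)^2\ge4\theta$. The test separates the two cases.
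\end{proof}

\paragraph{Two Snapshots of One Run.}
Subtracting two snapshots cancels the contribution of frozen phases.

\begin{theorem}\label{thm:lag}
Let $L\ge2$, and let $\nu$ be $\eta$-metastable with $\eta\le\min\{\eta_0,\tau^2/(256L^3)\}$. Let $X\sim\nu$, and let $X'$ be the state $L$ sweeps later. The RBM can be learned from $O(\log(n/\zeta))$ independent pairs $(X,X')$ in time $O((n^2+nL^{2d-2})\log(n/\zeta))$.
\end{theorem}

\begin{proof}
Put $\Delta=X-X'$ and $D_{uv}=\E\Delta_u\Delta_v$. We estimate each $D_{uv}$ within $\tau/2$, and run \textsc{Search} on the set of $v\ne u$ whose estimate is at least $\tau$. It suffices to show that $D_{uv}\ge3\tau/2$ for $v\in N_2(u)$, and that $W=\{v\ne u:D_{uv}\ge\tau/2\}$ has size $O(L^2)$.

Let $Z_0,\dots,Z_{2L}$ be the alternating observed and latent states of the run. Their law is the equilibrium path law weighted by $\Phi(Z_0)$. By \eqref{eq:meta}, it is within $j\eta$ of the equilibrium path law weighted by $\Phi(Z_j)$ for even $j$, or by $\bar\Phi(Z_j)$ for odd $j$. Under that law, reversibility makes the past and the future independent runs started at $Z_j$.

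\emph{Neighbors are kept.} Taking $j=L$ shows that $D_{uv}$ is within $8L\eta$ of an average of $2\cov(X'_u,X'_v\mid Z_L)$. Let $Y$ be the last latent state and $(JY)_u=\sum_lJ_{ul}Y_l$. This covariance equals the conditional covariance of $\tanh(h_u+(JY)_u)$ and $\tanh(h_v+(JY)_v)$.

Given $Z_L$, both are increasing functions of independent uniform variables that drive the run. Condition on all of these except the one that generates $Y_l$, where $l$ is a common neighbor of $u$ and $v$. By Harris's inequality \cite{Harris}, the two conditional means have nonnegative covariance. The conditional covariance is at least $e^{-2\lambda}(\alpha e^{-2\lambda})^2\ge\tau$. Thus $D_{uv}\ge2\tau-8L\eta\ge3\tau/2$.

\emph{Few nodes are kept.} Given a latent state, the observed spins are independent. Taking $j$ odd therefore shows that one sweep changes $\sum_{v\in W}X_v$ by a quantity of mean square at most $2|W|+8L\eta|W|^2$. By Cauchy--Schwarz and the triangle inequality,
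\[
\frac\tau2|W|\le\E\Big[\Delta_u\sum_{v\in W}\Delta_v\Big]\le2L\sqrt{2|W|+8L\eta|W|^2}.
\]
With the bound on $\eta$, this gives $|W|\le64L^2/\tau^2$.
\end{proof}

\paragraph{Two Samples under Adversarial Fields.}
If the fields may change with every sample, nothing can be learned. Indeed, conditioning on $Y$ writes any RBM as a mixture of RBMs with no edges. Two samples per choice of fields are enough.

\begin{theorem}\label{thm:fields}
Fix $J$. For $i=1,2,\dots$, let $(h^i,g^i)$ be arbitrary unknown fields such that $(J,h^i,g^i)$ is $(\alpha,\lambda)$-locally consistent. Let the $i$th pair consist of two samples of this RBM, all samples being independent. Then all sets $N_2(u)$ can be learned from $O(\log(n/\zeta))$ pairs in expected time $O(n^2\log(n/\zeta))$.
\end{theorem}

\begin{proof}
Let $(X,X')$ have the average of the laws of the pairs, and put $\Delta=X-X'$. Fix $u$ and define
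\[
c(v\mid S)=\E[\Delta_u\Delta_v\mid\Delta_S=0].
\]
The conditioning event has probability at least $2^{-|S|}$. So for bounded $|S|$ we have estimates $\widehat c$ within $\tau/2$. The quantity $c(v\mid S)$ is an average of $2\cov(X_u,X_v\mid X_S=x_S)$ over fields and values $x_S$. By Lemma \ref{lem:goel} it is nonnegative, and at least $2\tau$ for $v\in N_2(u)$. It is zero if $S\supseteq N_2(u)$. Run \textsc{Halve} with $t=\lceil2048/\tau^2\rceil$.

\begin{algorithm}[h]
\caption{\textsc{Halve}$(u)$: find $N_2(u)$ from pairs}
\begin{algorithmic}[1]
\STATE $W:=[n]\setminus\{u\}$
\WHILE{$|W|\ge16t$}
\STATE Form $S\subseteq W$ by keeping each node independently with probability $p=t/|W|$
\STATE If $|S|\le4t$, set $W:=S\cup\{v\in W\setminus S:\widehat c(v\mid S)\ge\tau\}$
\ENDWHILE
\STATE Return $\{v\in W:\widehat c(v\mid W\setminus\{v\})\ge\tau\}$
\end{algorithmic}
\end{algorithm}

No neighbor is ever discarded, so the output is $N_2(u)$. We show that each iteration halves $W$ with probability at least $e^{-2t}/2$. The running time then follows by summing a geometric series.

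Put $\Sigma=\sum_{v\in W}\Delta_v$ and $a=-\frac14\log(1-p)\ge p/4$. Given $\Delta$, the event $\Delta_S=0$ has probability $e^{-a\|\Delta_W\|^2}\ge(1-p)^{|W|}\ge e^{-2t}$. For $\xi\sim N(0,2aI)$ we have $e^{-a\|z\|^2}=\E_\xi e^{\mathrm i\langle\xi,z\rangle}$. Differentiate twice in the all-ones direction, put $z=\Delta_W$, and take expectations:
\[
\E\Big[(2a|W|-4a^2\Sigma^2)\,e^{-a\|\Delta_W\|^2}\Big]=\E_\xi\Big[\Big(\sum_v\xi_v\Big)^2\,\E e^{\mathrm i\langle\xi,\Delta_W\rangle}\Big].
\]
The right side is nonnegative, because for each choice of fields the inner expectation is $|\E e^{\mathrm i\langle\xi,X_W\rangle}|^2$. Thus, with $S$ random,
\[
\E[\Sigma^2\mid\Delta_S=0]\le\frac{|W|}{2a}\le\frac{2|W|^2}t,\qquad\E\big[|S|\,\big|\,\Delta_S=0\big]\le t .
\]
The second bound holds because, given $\Delta$ and the event $\Delta_S=0$, the set $S$ is a $p$-random subset of the agreeing nodes.

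Call a fixed set $S$ good if $|S|\le4t$ and $\E[\Sigma^2\mid\Delta_S=0]\le8|W|^2/t$. By Markov's inequality, the random $S$ is good with probability at least $1/2$ given $\Delta_S=0$. Unconditionally it is good with probability at least $e^{-2t}/2$. For good $S$,
\[
\sum_{v\in W\setminus S}c(v\mid S)=\E[\Delta_u\Sigma\mid\Delta_S=0]\le2|W|\sqrt{8/t}\le\frac{\tau|W|}8 .
\]
The terms are nonnegative, so at most $|W|/4$ of them reach $\tau/2$. The new set has size at most $|W|/4+4t\le|W|/2$.
\end{proof}

\section{Hardness of Learning from Single Snapshots}
We now show that the exponent in Theorem \ref{thm:single} is optimal for statistical queries.

\begin{theorem}\label{thm:hard}
For every $d\ge3$ there are constants $\alpha,\lambda,C,c>0$ such that the following holds whenever $C\le m\le n/C$. Consider a randomized algorithm that makes $Q$ statistical queries of tolerance $\epsilon$. Suppose that, with probability at least $2/3$, it learns every $(\alpha,\lambda)$-locally consistent RBM of latent degree at most $d$ from every $Ce^{-m}$-metastable distribution. Then
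\[
Q/\epsilon^2\ge c\,(n/m)^d .
\]
This holds even under the promise $1/C\le\nu/\mu\le C$. For even $d$ it also holds when all external fields are zero.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:hide} with $N=\lfloor n/m\rfloor$, enlarging $C$ so that $N\ge3K$ and $m\ge m_0$. The leftover nodes are isolated and form one extra block, which is never in $I$. Draw $I$ uniformly, and put $\Theta_I=\nu_I/\mu_0$.

Fix a query $q$. Let $q=\sum_Tq_T$ be its orthogonal (Efron--Stein) decomposition over the independent blocks of $\mu_0$. By item 3 of Lemma \ref{lem:hide}, the components of $\Theta_I-1$ vanish unless $T\subseteq I$ and $|T|\ge d$. By Cauchy--Schwarz,
\[
(\E_{\nu_I}q-\E_{\mu_0}q)^2\le C^2\sum_{T\subseteq I,\ |T|\ge d}\|q_T\|_2^2 .
\]
A fixed $T$ with $|T|\ge d$ lies in $I$ with probability at most $(K/N)^d$, and $\sum_T\|q_T\|_2^2\le1$. So $\E_{\mu_0}q$ is a valid answer for all but a fraction $C^2(K/N)^d/\epsilon^2$ of the sets $I$.

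Let the oracle answer $\E_{\mu_0}q$ whenever that is valid. Fix the coins of the algorithm, and consider the run in which every answer is of this form. It is the actual run for all but a fraction $QC^2(K/N)^d/\epsilon^2$ of the sets $I$. By item 1, its output is correct for at most one $I$. Averaging over the coins gives
\[
\frac23\le\frac{QC^2(K/N)^d}{\epsilon^2}+\binom NK^{-1}.
\]
The last term is at most $1/3$, and the bound follows. The final two assertions follow from item 2 and the remark after the statement of Lemma \ref{lem:hide}.
\end{proof}

With $m=\lceil\log^2n\rceil$, the hard states barely move in any polynomial number of sweeps, and the bound is $\Omega(n^d/\log^{2d}n)$. With $m=\lceil n^\gamma\rceil$ for $0<\gamma<1$, they last for $e^{\Omega(n^\gamma)}$ sweeps, and the bound is $\Omega(n^{(1-\gamma)d})$. In equilibrium, the algorithm of \cite{Goel} learns the same RBMs from $O(n^2)$ queries of constant tolerance.

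Goel \cite{Goel} shows that the pairwise Fourier coefficients of a ferromagnetic energy cannot cancel, which rules out the usual embedding of a noisy parity. Our energies obey that restriction. The parity checks are carried by the weights of the phases, and approximate detailed balance does not determine those weights.

\section{Conclusions and Open Problems}
The known advantage of ferromagnetic RBMs depends on the data having the correct weights across phases. Without that, the statistical query exponent equals the latent degree, for almost every type of latent node. A second sample from the same run, or under the same fields, brings the exponent back to two.

Our results have three limitations. First, the lower bound is for statistical queries, and we do not have a reduction from sparse parity with noise. Second, it is a worst case over metastable states. We do not know whether states reached from a fixed configuration, or from independent random spins, can be hard. Third, we have not optimized the constants: they are doubly exponential in $\lambda$ in our algorithms, and $\lambda$ grows quickly with $d$ in the lower bound. It would also be interesting to remove the dependence on $L$ from Theorem \ref{thm:lag}.

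\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:burn}]
Let $\nu_t$ be the law after $t$ sweeps. Since $\mu(x)\ge(1+e^{2\lambda})^{-n}$, we have $\KL(\nu_0\|\mu)\le(2\lambda+1)n$. In a sweep from $\nu_t$, the divergence of the law of $(X,Y)$ from the law of $(X',Y)$ is
\[
\E\log\Phi(X)-\E\log\bar\Phi(Y)\le\KL(\nu_t\|\mu)-\KL(\nu_{t+1}\|\mu),
\]
by data processing. These terms telescope. By Pinsker's inequality and convexity, the average of $\nu_0,\dots,\nu_{T-1}$ is metastable with parameter $\sqrt{(2\lambda+1)n/(2T)}\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Let $P\to\infty$. Choose $q=2^r$ so that $D:=P^{d-1}/q$ lies in $[P^{1/10},2P^{1/10})$. For $i\in[P]$, draw $v_i\in\F_2^r$ and $s_i\in\{\pm1\}$ independently and uniformly. Call a nonempty set, or tuple, of at most $d$ distinct sites \emph{null} if its vectors sum to zero. For a sign $\sigma$, define
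\[
\widehat f^\sigma(x)=\sum_e\widetilde\psi(x_e),\quad\text{summed over null ordered $d$-tuples $e$ with }\prod_{j\in e}(\sigma s_j)=\sgn\kappa .
\]

\emph{Every codeword is stable.} Fix $\sigma$, $\xi$ and a site $i$, and put $x_j=\sigma s_j(-1)^{\langle\xi,v_j\rangle}$. The pairs $(v_j,x_j)$ are independent and uniform. Condition on $(v_i,x_i)$. On a null tuple $e$ we have $\prod_{j\in e}(\sigma s_j)=\chi_e(x)$. So the loss $\widehat f^\sigma(x)-\widehat f^\sigma(x^{\{i\}})$ equals $\sum_{e\ni i}T_e$, where
\[
T_e=\one[e\text{ null}]\;\frac{1+\sgn(\kappa)\chi_e(x)}2\;\Big(\widetilde\psi(x_e)-\widetilde\psi\big((x^{\{i\}})_e\big)\Big).
\]
The last factor is twice the sum of the Fourier terms of $\widetilde\psi$ that contain $x_i$. Each has degree at least two, and hence conditional mean zero. Only the top term is correlated with $\chi_e$. Thus $\E T_e=|\kappa|/q$, and the expected loss is at least $|\kappa|D$ for large $P$.

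Fix an integer $t$, and expand $\E(\sum_e(T_e-\E T_e))^{2t}$ over lists of $2t$ tuples. Join two tuples of a list if they share a site other than $i$. A list with an isolated tuple contributes zero, by independence. Every other list has at most $t$ connected components. At the cost of a constant factor, assume that each tuple either is the first of its component or is joined to an earlier one.

Use the bound $|T_e-\E T_e|=O(\one[e\text{ null}]+1/q)$, and sum over the tuples in order. A tuple with $j\ge1$ new sites can be chosen in $O(P^j)$ ways, and is null with conditional probability $1/q$. A tuple with no new site contributes a factor $O(1)$. So the first tuple of a component contributes $O(D)$. Any other tuple has at most $d-2$ new sites and contributes $O(1+D/P)=O(1)$. The moment is therefore $O(D^t)$.

It follows that the loss is below $|\kappa|D/2$ with probability $O(D^{-t})$. For $t=20d$ this is $O(P^{-2d})$. There are $2qP\le2P^d$ choices of $(\sigma,\xi,i)$. So with probability $1-o(1)$, every loss is at least $|\kappa|D/2$.

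\emph{Short dependencies can be deleted.} Call a null set \emph{short} if it has fewer than $d$ sites, and call a site \emph{bad} if it lies in a short null set. The expected number of short null sets is $O(D)=o(P)$. So with probability $1-o(1)$, the set $G$ of sites that are not bad is nonempty. Any $k$ or fewer vectors indexed by $G$ are independent.

Call a sequence of at most four null sets \emph{forbidden} if:
\begin{itemize}
\item the first set is short;
\item each later set meets the union of its predecessors and adds a new site;
\item some later set adds at most $d-2$ new sites.
\end{itemize}
Counting as above, the expected number of forbidden sequences is $O(D^4/P)=o(1)$. Fix an outcome that has none, has $G\ne\emptyset$, and has every loss at least $|\kappa|D/2$.

Let $i\in G$. We claim that at most $4^d$ null $d$-sets contain both $i$ and a bad site. Let $e_1$ be one, meeting a short null set $A_1$, and put $U=A_1\cup e_1$. Note that $e_1$ adds the new site $i$ to $A_1$. It suffices to show that any other such set $e_2$, meeting a short null set $A_2$, lies in $U$.

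Suppose it does not. Since $(A_1,e_1,e_2)$ is not forbidden, $e_2\cap U=\{i\}$. As $i\notin A_2$, the set $A_2$ has a site outside $U$. Since $(A_1,e_1,A_2)$ is not forbidden, $A_2$ is disjoint from $U$. Since $(A_1,e_1,e_2,A_2)$ is not forbidden, $A_2\subseteq e_2$. But then $e_2\setminus A_2$ is a short null set containing $i$, a contradiction.

Let $f^\sigma$ be $\widehat f^\sigma$ without the tuples that contain a bad site. By the claim, each loss at a site of $G$ changes by $O(1)$. All losses remain positive for large $P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
For every $m$ there is a $3$-regular bipartite multigraph with $m$ vertices on each side and second eigenvalue at most $2\sqrt2$ \cite{MSS}. Every set of $s\le m$ vertices then has at least $\gamma s$ outgoing edges, where $\gamma=(3-2\sqrt2)/2$. Give each edge weight $b$, adding the weights of parallel edges.

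Negating all spins preserves the law and negates both $\ell$ and $w$. So $\ell$ is uniform and independent of the event $w\ne\ell$. This event has positive probability when $m\ge3$.

Call a configuration mixed if each sign occurs at least $m/4$ times among the $2m$ spins. A mixed configuration has at least $\gamma m/4$ disagreeing edges. Comparing with the all-plus configuration, the mixed ones have total probability at most $4^me^{-b\gamma m/2}$. This is at most $e^{-m}$ for large $b$. In any other configuration both layers have the same majority, which proves the second claim.

If the configuration is not mixed and $w\ne\ell$, then the monochromatic component of the contact has some size $s<m/4$. At most $(3e)^s$ connected sets of size $s$ contain the contact. By negating such a set, we see that it is a component with probability at most $e^{-2b\gamma s}$. Hence
\[
\Pr[w\ne\ell]\le e^{-m}+\sum_{s\ge1}(3e^{1-2b\gamma})^s,
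\]
which is at most $p_0$ for large $b$ and $m$.
\end{proof}
\end{document}
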